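# Exact Confidence Intervals of Optimal Length for Excitatory and Inhibitory Monosynaptic Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Millisecond-scale structure in a pair of spike trains can be used to infer how many spikes a synapse has added or removed. Saccomano, McKenzie, Rotstein and Amarasingham derived an exact confidence interval for this number when the synapse is excitatory, and left the inhibitory case unproved. Their interval, as we show, can have length proportional to the duration of the recording. Here, exact intervals are constructed for excitatory, inhibitory and mixed effects, with no positivity assumption. The endpoints are computed from quantiles of sums of geometric variables. When the synchronous fraction of each coarse time interval is bounded away from one, the expected length is at most of the order of the square root of the background spike count. For mixed and for excitatory effects, finite-sample lower bounds match the expected length up to a universal factor and an additive logarithm of the error level. In long recordings the leading constant is also optimal. For Poisson spike trains on $K$ coarse intervals, the optimal length for excitation is of order $\sqrt{K\log K}$, whereas no interval valid for all inhibitory mechanisms has length of smaller order than $K$.

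## 1 Introduction

Stimulation experiments indicate that a single presynaptic spike can change postsynaptic firing within a few milliseconds [2]. If shared input acts more slowly, the two influences can be separated by conditioning on spike counts in coarse time intervals [3, 4]. Saccomano, McKenzie, Rotstein and Amarasingham [1] made this idea into a causal model. Their estimand $\theta_{syn}$ compares the number of synchronous target spikes with the number that would have occurred had the reference neuron been silent. Their Theorem 2 gives a confidence interval for $\theta_{syn}\ge 0$ with guaranteed finite-sample coverage.

That theorem leaves two problems. First, it covers excitation only: the inhibitory procedure in [1, Section 3.4.2] is offered without a coverage proof. Second, it says nothing about length. The interval guards against the least favorable labeling of the synchronous spikes, and we show that the resulting uncertainty can remain a fixed fraction of the effect however long one records.

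This study addresses both problems. Theorem 1 gives exact intervals for effects of either sign. Theorem 2 bounds their expected length and compares it with that of every other valid interval, for every reference train and every pattern of background counts. Theorem 3 identifies the optimal constant in long recordings. Theorem 4 treats Poisson trains, where the length falls from order $K$ for the interval of [1] to the optimal order $\sqrt{K\log K}$.

Several ideas come from elsewhere. The estimand is an attributable effect in the sense of Rosenbaum [5], who also used least favorable labelings. Hansen and Bowers [6] approached such effects through survey estimators and normal approximations, and the point estimate of [1] is of Horvitz–Thompson type [7]. Adding one extra observation of maximal weight to an upper limit is a device of Fay and Feuer [8], whose moment-matched interval for weighted Poisson sums can undercover [9]. Trimming large weights, and the slow rates caused by weak overlap, are familiar in inverse probability weighting [10, 11]. Our lower bounds use two-point comparisons, as in [12], and standard contiguity arguments.

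The coverage proof rests on the recent proof by Vlassis and Thomas [13] of a conjecture of Gaffke [14]. Ming et al. [15] proved the efficiency of the resulting interval for the mean of a known number of bounded i.i.d. variables. In our problem the number of variables is itself the unknown, and their ranges are unequal and may be arbitrarily large. What is added here is the reduction to geometric sums, a data-dependent truncation that spends no error probability, and the matching bounds on length.

## 2 Preliminary considerations

A target spike outside the synchrony windows must be a background spike. A background spike inside a window is hidden, since it cannot be told apart from an induced spike and may have been suppressed. Under conditional uniformity, background spikes are hidden independently and with known probabilities. Inference on the synaptic effect is therefore inference on the size of a partly observed population.

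We use the following result. For $z\in[0,\infty)^n$ and independent unit exponential variables $E_0,\dots,E_n$, let

$$\mathcal K(z)=\mathbb P\Big(\sum_{i=1}^n (z_i-1)E_i\le E_0\Big).$$

**Lemma 1** (Vlassis and Thomas [13]; see also [15, Eq. (2) and Theorem 2.1]). *If $Z_1,\dots,Z_n$ are independent nonnegative random variables with means at most one, then $\mathbb P(\mathcal K(Z_1,\dots,Z_n)\le\eta)\le\eta$ for all $\eta\in[0,1]$.*

Throughout, $0<\alpha\le 1/10$ and $L=\log(2/\alpha)$. The restriction $\alpha\le1/10$ is needed only for statements about length.

## 3 Monosynaptic causal inference model

### 3.1 Formulation

We follow the setting of [1]. Let $R$ be the reference train, $T$ the target train, and $B=T^{(\emptyset)}$ the background train, which the target would have fired had the reference been silenced. The synchrony region $S$ is the union of the windows of length $\delta$ centered at $r+\tau$, $r\in R$. Write $N_S(A)=|A\cap S|$. The effect is

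$$\theta_{syn}=N_S(T)-N_S(B).$$

Time is divided into coarse intervals $\gamma_k=[k\Delta,(k+1)\Delta)$, with $\Delta>\delta$. Finitely many of them are analyzed, chosen by a rule that may depend on $R$, and $T$ and $B$ are restricted to these. The vector of counts of a train $A$ in these intervals is $\Gamma(A)$. For $t\in\gamma_k$, let $q(t)$ be the fraction of $\gamma_k$ covered by $S$, and define the *odds*

$$w(t)=\frac{q(t)}{1-q(t)}\in[0,\infty].$$

Let $w_{\max}$ be the largest odds among the analyzed intervals. In this notation the point estimate of [1, Theorem 1] is

$$\hat\theta_{syn}=N_S(T)-\sum_{t\in T\setminus S}w(t).$$

### 3.2 Assumptions

**Assumption 1. Conditional uniformity:** Given $R$ and $\Gamma(B)$, the background spikes are independent, and each is uniform on its coarse interval.

**Assumption 2. Timescale separation:** $T\setminus S=B\setminus S$.

We abbreviate these as $\mathcal A.1$ and $\mathcal A.2$. The first is the assumption used in the proofs of [1], except that we do not also condition on which target spikes are background. The second follows from the structural equations, timescale separation and consistency assumed there. It gives $\theta_{syn}=|T|-|B|$. Positivity, the condition $0<q<1$, is not assumed.

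Let $\mathcal M_\pm$ be the set of laws of $(R,B,T)$ satisfying $\mathcal A.1$ and $\mathcal A.2$. The *excitatory model* $\mathcal M_+$ also requires $B\subseteq T$, and the *inhibitory model* $\mathcal M_-$ also requires $T\subseteq B$. Inside $S$, the train $T$ may otherwise depend on $R$ and $B$ in any way.

An interval $\mathcal C$ computed from $(R,T)$ is *valid over* a model if $\mathbb P(\theta_{syn}\in\mathcal C)\ge1-\alpha$ for every law in the model. Its length is $\operatorname{len}(\mathcal C)$, taken as zero if it is empty. A law has *fixed counts* if $R$ and $\Gamma(B)$ are deterministic. By conditioning, every law is a mixture of fixed-count laws from the same model.

**Remark 1.** The models of [1] are contained in $\mathcal M_+$ and $\mathcal M_-$. They further stipulate that excitation adds nothing to a window holding a background spike, and that inhibition empties whole windows. Our coverage results and upper bounds on length therefore apply to them. Our lower bounds concern intervals that do not rely on these stipulations. The interval of [1] is one such, since its coverage proof does not use them.

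### 3.3 Confidence intervals

A geometric variable $G$ with mean $w$ satisfies $\mathbb P(G\ge j)=(w/(1+w))^j$ for $j=0,1,\dots$. Given the data, attach to each $t\in T\setminus S$ an independent geometric variable $G_t$ with mean $w(t)$. Let $G^{(b)}$ be one more, with mean $b$. Write $\mathbb P^*$ for probability over these auxiliary variables, and put

$$H=\sum_{t\in T\setminus S}G_t,\qquad H_b=\sum_{t\in T\setminus S,\ w(t)\le b}G_t .$$

With $x$ ranging over the nonnegative integers, define

$$\ell=\min\{x:\mathbb P^*(H\le x)>\alpha/2\},\qquad u_b=\max\{x:\mathbb P^*(H_b+G^{(b)}\ge x)>\alpha/2\},$$

and $u_\infty=\infty$. The quantile $u_b$ is nondecreasing in $b$.

Let $X=N_S(B)$ be the number of hidden background spikes, and let $X_b$ count those with odds at most $b$.

**Proposition 1.** *For a fixed-count law in $\mathcal M_\pm$ and a constant $b\in[0,\infty)$,*

$$\mathbb P(X<\ell)\le\alpha/2,\qquad \mathbb P(X_b>u_b)\le\alpha/2 .$$

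**Proof Idea:** A geometric variable is a Poisson count over an exponential time. This identifies each of the two tail probabilities with a value of $\mathcal K$ (see Appendix 5.1).

If $w_{\max}$ is large, it is better to truncate at a smaller level $b$ and to treat all background spikes above that level as hidden. The next definition balances the two costs.

**Definition 1. Saturation index:** For a spike train $A$,

$$\beta(A)=\min\big\{b\ge0:\ |\{t\in A:w(t)>b\}|\le Lb\big\}.$$

The minimum exists by right continuity, and is finite even when some odds are infinite. It can only increase when spikes are added to $A$.

**Theorem 1** (Exact intervals for either sign). *Define*

$$\mathcal C_\pm=\big[N_S(T)-u_{w_{\max}},\ N_S(T)-\ell\big],\qquad
\mathcal C_+=\big[N_S(T)-u_{\beta(T)}-L\beta(T),\ N_S(T)-\ell\big].$$

*Then $\mathcal C_\pm$ is valid over $\mathcal M_\pm$, and in particular over $\mathcal M_-$. The interval $\mathcal C_+$ is valid over $\mathcal M_+$. Each endpoint errs with probability at most $\alpha/2$.*

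*Proof.* It suffices to treat fixed counts. Since $\theta_{syn}=N_S(T)-X$, Proposition 1 covers the common upper endpoint and the lower endpoint of $\mathcal C_\pm$.

For $\mathcal C_+$, put $b=\beta(B)$. This number is unknown but constant, so $X_b\le u_b$ with probability at least $1-\alpha/2$. Because $B\subseteq T$, we have $b\le\beta(T)$. On the same event,

$$X\le X_b+Lb\le u_b+Lb\le u_{\beta(T)}+L\beta(T).\qquad\blacksquare$$

**Remark 2.** Any statistic that is almost surely at least $\beta(B)$ can replace $\beta(T)$ in this proof. A known cap on the background count per coarse interval therefore yields a finite valid interval for either sign, even if $w_{\max}=\infty$.

No simulation or search over labelings is needed. Adding a geometric variable with mean $q/(1-q)$ changes a probability mass function $f$ into $\tilde f$, where $\tilde f(x)=(1-q)f(x)+q\tilde f(x-1)$. Both quantiles are computed from this recursion, whose terms are all nonnegative.

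### 3.4 Length in finite samples

For a fixed-count law, let $s\ge0$ be the largest solution of

$$\sum_{t\in B}\min\{w(t),s\}=Ls^2. \tag{1}$$

If all background odds vanish, then $s=0$. Otherwise $s$ is the unique positive solution. In either case $Ls\le\big(L\sum_{t\in B}w(t)\big)^{1/2}$.

**Proposition 2.** *Let $\mathcal C'$ be valid over $\mathcal M$, and let $\mathbb P\in\mathcal M$ have fixed counts. Then $\mathbb P(\operatorname{len}(\mathcal C')\ge r)\ge1/3$ in each of the following cases.*

*(i) $\mathcal M$ is $\mathcal M_\pm$ or $\mathcal M_+$, $s\ge32$, and $r=Ls/8$.*

*(ii) $\mathcal M$ is $\mathcal M_\pm$ or $\mathcal M_-$, and $r$ is a positive integer at most $Lw_{\max}/12$.*

*(iii) $\mathcal M=\mathcal M_+$, the counts of $T\setminus B$ are deterministic, and its spikes are independent of each other and of $B$, each uniform on the part of its coarse interval in $S$. Here $r$ is a positive integer at most $L\beta(T\setminus B)/12$.*

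**Proof Idea:** In each case another law in the model changes $|B|$ by $r$ while changing the distribution of the data only slightly (see Appendix 5.2).

**Theorem 2** (Optimal length in finite samples).

*(a) For every fixed-count law in $\mathcal M_\pm$,*

$$\mathbb E\operatorname{len}(\mathcal C_\pm)\le8L(1+s+w_{\max}),\qquad
\mathbb E\operatorname{len}(\mathcal C_+)\le8L\big(1+s+\mathbb E\beta(T)\big).$$

*(b) If $\mathcal C'$ is valid over $\mathcal M_\pm$, then at every law in $\mathcal M_\pm$,*

$$\mathbb E\operatorname{len}(\mathcal C_\pm)\le700\big(\mathbb E\operatorname{len}(\mathcal C')+L\big).$$

*(c) Let $\mathcal P$ be the set of laws in $\mathcal M_+$ with any prescribed feasible values of $R$, $\Gamma(B)$ and $\Gamma(T)$. If $\mathcal C'$ is valid over $\mathcal M_+$, then*

$$\sup_{\mathcal P}\mathbb E\operatorname{len}(\mathcal C_+)\le700\Big(\sup_{\mathcal P}\mathbb E\operatorname{len}(\mathcal C')+L\Big).$$

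**Proof Idea:** Chernoff bounds at scale $s$ give (a), and Proposition 2 matches its terms (see Appendix 5.3).

The competitor may be tailored to the particular law in (b), or to the particular counts in (c). The constants have not been optimized. When the odds are bounded, (a) gives expected length $O(\sqrt{L|B|}+L)$ for both intervals, since $\beta(T)\le w_{\max}$.

### 3.5 Length in long recordings

Fix $\alpha$ and let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. Consider a sequence of laws, with the index suppressed. Suppose that there are deterministic sequences $a\ge1$ and $v$ with

$$a/v\to0,\qquad \sum_{t\in B,\ w(t)\le a}w(t)=v^2(1+o_P(1)). \tag{2}$$

**Theorem 3** (Optimal constant). *Assume (2).*

*(a) Suppose either that the laws lie in $\mathcal M_\pm$, $\mathbb P(w_{\max}\le a)\to1$ and $\mathcal C=\mathcal C_\pm$, or that they lie in $\mathcal M_+$, $|\{t\in T:w(t)>a\}|=o_P(v)$ and $\mathcal C=\mathcal C_+$. Then the endpoints of $\mathcal C$ are*

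$$\hat\theta_{syn}\pm zv+o_P(v),$$

*and $(\hat\theta_{syn}-\theta_{syn})/v$ converges in distribution to a standard normal variable.*

*(b) Let the laws lie in $\mathcal M\in\{\mathcal M_\pm,\mathcal M_+,\mathcal M_-\}$, and let $\mathcal C'$ be valid over $\mathcal M$. If $\mathcal M=\mathcal M_-$, suppose also that under these laws the background counts are independent Poisson variables given $R$. Then for every $0<y<z$,*

$$\liminf\ \mathbb P\big(\operatorname{len}(\mathcal C')>2yv\big)>0 .$$

**Proof Idea:** Part (a) is a central limit theorem for $H$. For (b), we construct contiguous laws whose effects are equally spaced. A shorter interval cannot cover enough of them (see Appendix 5.4).

Thus the intervals have length $(2z+o_P(1))v$ and coverage tending to $1-\alpha$. Under the conditions of (b), no valid interval attains a smaller constant.

## 4 Causal inferences in a Poisson system

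We first recall the confidence set $\mathcal C_{\rm old}$ of [1, Theorem 2]. For $x\in\{0,\dots,N_S(T)\}$, form $J^-_x$ by joining to $T\setminus S$ the $x$ synchronous target spikes with the smallest values of $q$. Form $J_x^+$ likewise from those with the largest. Let $W_x^\pm$ be a sum of independent Bernoulli variables with parameters $q(t)$, $t\in J_x^\pm$. Let $c^-_x$ be the largest integer $c$ with $\mathbb P^*(W^-_x\le c)\le\alpha/2$, and $c_x^+$ the smallest with $\mathbb P^*(W_x^+\ge c)\le\alpha/2$. The value $N_S(T)-x$ belongs to $\mathcal C_{\rm old}$ when $c_x^-\le x\le c_x^+$.

**Proposition 3.** *In the excitatory model, let $q_1<q_2$. Suppose that each of $B\cap S$ and $T\setminus B$ contains at least $r\ge1$ spikes with $q\le q_1$ and at least $r$ with $q\ge q_2$. Then $\mathcal C_{\rm old}$ contains every integer whose distance from $\theta_{syn}$ is at most*

$$d=r(q_2-q_1)-\Big|X-\sum_{t\in B}q(t)\Big|-\sqrt{|T|}.$$

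**Proof Idea:** Exchanging the labels of $r$ background spikes and $r$ induced spikes moves the null mean by $r(q_2-q_1)$ (see Appendix 5.5).

Now let $R$ and $B$ be independent homogeneous Poisson processes with positive rates, and let $\mu$ be the mean background count per coarse interval. A positive fraction of the intervals have $q=1$. As in [1, Corollary 1], discard these, and analyze the remaining intervals among $\gamma_0,\dots,\gamma_{K-1}$. With $w(0)$ the odds of $\gamma_0$, put

$$v_K^2=\mu K\,\mathbb E\big[w(0);\ w(0)\le\sqrt K\big].$$

**Theorem 4.** *As $K\to\infty$, $v_K^2\asymp K\log K$, and the following hold for some $c>0$.*

*(a) Let $T=B\cup I$, where $I$ is the restriction to $S$ of a third independent homogeneous Poisson process with positive rate. The points of $I$ that share a window with a background spike may either all be kept, or all be deleted as in [1]. Then*

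$$\operatorname{len}(\mathcal C_+)=(2z+o_P(1))\,v_K,$$

*and the constant $2z$ is optimal over $\mathcal M_+$ in the sense of Theorem 3(b). With probability tending to one, $\mathcal C_{\rm old}$ contains at least $cK$ consecutive integers.*

*(b) Let $T$ instead arise from $B$ by any inhibitory mechanism satisfying $\mathcal A.2$. For all large $K$, every interval valid over $\mathcal M_-$ has length at least $cK$ with probability at least $1/4$.*

**Proof Idea:** Nearly saturated intervals give the finite odds a tail of order $1/y$ (see Appendix 5.5).

The asymmetry has a simple cause. Under excitation, the observed count bounds the number of hidden spikes in a nearly saturated interval. Under inhibition, a large burst could have been suppressed there without trace. Precise inference about inhibition therefore needs an additional restriction, such as discarding nearly saturated intervals or capping the counts as in Remark 2.

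These comparisons concern length. We do not claim that $\mathcal C_+$ lies inside $\mathcal C_{\rm old}$ for every data set.

## 5 Appendix

Given $R$ and $\Gamma(B)$, label the background spikes $i=1,\dots,N$. Their values $q_i$ and $w_i$ are then constants. Let $\xi_i$ indicate that spike $i$ falls outside $S$. By $\mathcal A.1$, the $\xi_i$ are independent with means $1-q_i=1/(1+w_i)$. By $\mathcal A.2$, the spikes with $\xi_i=1$ form $T\setminus S$. With the convention $0\cdot\infty=0$, put

$$V_i=\xi_iw_i-(1-\xi_i),\qquad \hat X=\sum_i\xi_iw_i .$$

If $w_i<\infty$, then $V_i$ has mean zero and variance $w_i$. If $w_i=\infty$, then $V_i=-1$. Also $\hat\theta_{syn}=N_S(T)-\hat X$ and $\hat\theta_{syn}-\theta_{syn}=-\sum_iV_i$.

### 5.1 Proof of Proposition 1

Let $\Pi$ be a unit-rate Poisson counting process, independent of unit exponentials $E_j$. The variable $\Pi(cE_j)$ is geometric with mean $c$. By independence of increments, a sum $W$ of independent geometric variables with means $c_j$ has the law of $\Pi(\sum_jc_jE_j)$. If $E_1',E_2',\dots$ are the interarrival times of $\Pi$, it follows that

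$$\mathbb P(W\ge x)=\mathbb P\Big(E_1'+\dots+E_x'\le\sum_jc_jE_j\Big). \tag{3}$$

The variables $Z_i=1+V_i$ satisfy the hypotheses of Lemma 1. With the $\xi_i$ held fixed,

$$\mathcal K(Z)=\mathbb P^*\Big(\sum_{\xi_i=1}w_iE_i\le E_0+\sum_{\xi_i=0}E_i\Big).$$

The right side of the inequality is a sum of $X+1$ exponentials independent of the left side, and ties have probability zero. By (3), $\mathcal K(Z)=\mathbb P^*(H\le X)$. If $X<\ell$, this is at most $\alpha/2$. Lemma 1 gives the first claim.

If $b=0$, then $X_b=0$ almost surely. If $b>0$, retain only the indices with $w_i\le b$ and set $Z_i'=1-V_i/b$. These variables are independent and nonnegative, with mean one. Summing over the retained indices and using (3),

$$\mathcal K(Z')=\mathbb P^*\Big(\sum_{\xi_i=0}E_i\le bE_0+\sum_{\xi_i=1}w_iE_i\Big)=\mathbb P^*(H_b+G^{(b)}\ge X_b).$$

If $X_b>u_b$, this is at most $\alpha/2$. Lemma 1 gives the second claim. $\blacksquare$

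### 5.2 Proof of Proposition 2

Write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathbb P_T$ for the law of $T$.

**Lemma 2.** *Let $\mathcal C'$ be valid over a model containing $\mathbb P$ and $\mathbb P'$, which have the same deterministic $R$. Suppose that $|B|=N$ under $\mathbb P$ and that $\mathrm{KL}(\mathbb P_T\|\mathbb P'_T)\le L/12$. If one of the events $\{|B|\le N-r\}$ and $\{|B|\ge N+r\}$ has $\mathbb P'$-probability at least $1-\alpha/2$, then $\mathbb P(\operatorname{len}(\mathcal C')\ge r)\ge1/3$.*

*Proof.* The interval $|T|-\mathcal C'$ covers $|B|$ with probability at least $1-\alpha$ under both laws. We treat the first event, the second being symmetric. Let $A$ be the event that this interval contains no point at most $N-r$. Then $\mathbb P'(A)\le3\alpha/2=3e^{-L}$.

The data processing inequality gives $\mathrm{KL}(\mathbb P_T\|\mathbb P'_T)\ge\mathbb P(A)\log(1/\mathbb P'(A))-\log2$. Since $L\ge\log20$,

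$$\mathbb P(A)\le\frac{L/12+\log2}{L-\log3}<\frac12 .$$

With $\mathbb P$-probability at least $1/2-\alpha>1/3$, the interval therefore contains both $N$ and a point at most $N-r$. $\blacksquare$

**A relabeling construction.** Let $\mathbb P$ belong to $\mathcal M_\pm$ or $\mathcal M_+$. Take numbers $\epsilon_i\in[0,1)$, depending only on $w_i$, that vanish when $w_i=0$. Define $\mathbb P'$ as follows.

1. Draw $R$ and the counts as under $\mathbb P$, and flag each index $i$ independently with probability $\epsilon_i$.
2. Place each unflagged point uniformly in its coarse interval, and each flagged point uniformly in the part of that interval lying in $S$. Call the set of all these points $B^0$.
3. Draw $T$ from its conditional law under $\mathbb P$ given $R$ and background $B^0$.
4. Declare only the unflagged points to be the background $B$.

Given the flags, the unflagged points are independent and uniform, so $\mathcal A.1$ holds. Flagged points lie in $S$, so $\mathcal A.2$ holds. If $B^0\subseteq T$, then $B\subseteq T$. Hence $\mathbb P'$ lies in the same model as $\mathbb P$.

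The law of $(R,B^0,T)$ under $\mathbb P'$ has density

$$\prod_i(1-\epsilon_i)^{\xi_i}(1+\epsilon_i/w_i)^{1-\xi_i} \tag{4}$$

with respect to that of $(R,B,T)$ under $\mathbb P$. If $F$ points are flagged, then $|B|=|B^0|-F$.

**Case (i).** Take $\epsilon_i=\frac14\min\{1,w_i/s\}$. By (1), $F$ has mean $Ls/4$. Chernoff's bound gives $\mathbb P'(F<Ls/8)\le e^{-Ls/32}\le\alpha/2$.

The density (4) depends only on the $\xi_i$, whose means change from $p_i=1-q_i$ to $p_i(1-\epsilon_i)$. Indices with $w_i\in\{0,\infty\}$ contribute no divergence. For the others, use the Bernoulli bound $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. The contribution of index $i$ is then at most

$$\frac{\epsilon_i^2}{(1-\epsilon_i)w_i}\le\frac1{12}\min\Big\{\frac1{w_i},\frac{w_i}{s^2}\Big\}\le\frac{\min\{w_i,s\}}{12s^2}.$$

By (1), the total is at most $L/12$. Passing to the law of $T$ cannot increase it, and Lemma 2 applies.

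**Case (ii).** Draw $(B,T)$ from $\mathbb P$. Add to $B$ a further $r$ independent uniform spikes in an interval with odds $w_{\max}$, and add to $T$ only those that fall outside $S$. The resulting law $\mathbb P'$ lies in the same model and has $|B|=N+r$.

All the new spikes fall in $S$ with probability $(1+1/w_{\max})^{-r}\ge e^{-L/12}$. Thus $\mathbb P'_T\ge e^{-L/12}\mathbb P_T$ as measures. This bounds the divergence by $L/12$, and Lemma 2 applies.

**Case (iii).** Put $b=\beta(T\setminus B)>0$. Letting the threshold in Definition 1 increase to $b$ shows that at least $Lb$ spikes of $T\setminus B$ have odds at least $b$. Choose $r$ of them in advance. Under $\mathbb P'$, draw these uniformly from their whole coarse intervals and count them as background.

Then $\mathbb P'\in\mathcal M_+$ and $|B|=N+r$. The chosen spikes all fall in $S$ with probability at least $(1+1/b)^{-r}\ge e^{-L/12}$, and given this event $T$ has law $\mathbb P_T$. Lemma 2 applies as in (ii). $\blacksquare$

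### 5.3 Proof of Theorem 2

Let $W$ be a sum of independent geometric variables with means $c_j\le c$. Write $m=\sum c_j$ and $\sigma^2=\sum c_j(1+c_j)$. The function $\psi(\lambda)=\log\mathbb Ee^{\lambda(W-m)}$ satisfies $\psi(0)=\psi'(0)=0$ and

$$\psi''(\lambda)=\sum_j\frac{c_j(1+c_j)e^\lambda}{\big(1-c_j(e^\lambda-1)\big)^2}. \tag{5}$$

For $\lambda\le0$, this is at most $\sigma^2$. For $0\le\lambda\le1/(4(1+c))$, we have $e^\lambda\le4/3$ and $c_j(e^\lambda-1)\le1/3$, so it is at most $4\sigma^2$. Chernoff's bound now gives

$$\mathbb P(W\le x)>e^{-L}\ \Longrightarrow\ x\ge m-\frac{\lambda\sigma^2}2-\frac L\lambda\quad\text{for all }\lambda>0, \tag{6}$$

$$\mathbb P(W\ge x)>e^{-L}\ \Longrightarrow\ x\le m+\frac{\sigma^2}{2(1+c)}+4L(1+c). \tag{7}$$

**Part (a).** Define

$$Y=\sum_i\xi_iw_i\min\Big\{1,\frac{1+w_i}{1+s}\Big\}.$$

By (1), $\mathbb EY\le\sum_i\min\{1,w_i/(1+s)\}\le Ls$.

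Since $H_s\le H$, we may apply (6) to $H_s$ at $x=\ell$, with $\lambda=1/(1+s)$. Each index with $w_i>s$ contributes its full $\xi_iw_i$ to $Y$, so

$$\ell\ge\hat X-Y-L(1+s).$$

For any finite $b$, let $c=\max\{b,s\}$. Applying (7) to $H_c+G^{(c)}$ gives

$$u_b\le u_c\le\hat X+\tfrac12Y+\tfrac32c+4L(1+c).$$

Since $c\le b+s$ and $L>3/2$,

$$u_b+Lb-\ell\le\tfrac32Y+L(5+6s+6b).$$

The right side is nonnegative, and the inequality holds for all $b$ simultaneously. Substitute $b=w_{\max}$ or $b=\beta(T)$ and take expectations. If $w_{\max}=\infty$, the claim for $\mathcal C_\pm$ is trivial.

**Part (b).** By conditioning, it suffices to treat fixed counts. Put $e'=\mathbb E\operatorname{len}(\mathcal C')$. Proposition 2(i) and (ii) give

$$Ls\le24e'+32L,\qquad Lw_{\max}\le36e'+12 .$$

By (a), $\mathbb E\operatorname{len}(\mathcal C_\pm)\le480e'+264L+96\le700(e'+L)$.

**Part (c).** The quantities $s$, $\beta(B)$, $\beta(T)$ and $\beta(T\setminus B)$ are constant over $\mathcal P$. Definition 1 gives $\beta(T)\le\beta(B)+\beta(T\setminus B)$, and (1) gives $\beta(B)\le s$.

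The class $\mathcal P$ contains a law as in Proposition 2(iii). Let $e'$ be the expected length of $\mathcal C'$ at that law. Then $Ls\le24e'+32L$ and $L\beta(T\setminus B)\le36e'+12$. By (a), every law in $\mathcal P$ satisfies

$$\mathbb E\operatorname{len}(\mathcal C_+)\le8L\big(1+2s+\beta(T\setminus B)\big)\le672e'+520L+96\le700(e'+L).\qquad\blacksquare$$

### 5.4 Proof of Theorem 3

Let $\sum'$ and $\prod'$ run over indices with $w_i\le a$, and put $Q=v^{-1}\sum'V_i$. Given $R$ and $\Gamma(B)$, these $V_i$ are independent, centered and bounded by $a=o(v)$. Their total variance is $\sum'w_i$.

Both $\sum'V_i^2$ and $\sum'\xi_iw_i(1+w_i)$ have conditional mean $\sum'w_i$ and conditional variance at most $2a^2\sum'w_i$. By (2), Lindeberg's theorem and Chebyshev's inequality,

$$Q\Rightarrow\mathcal N(0,1),\qquad v^{-2}{\sum}'V_i^2\to1,\qquad v^{-2}{\sum}'\xi_iw_i(1+w_i)\to1, \tag{8}$$

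where the last two limits hold in probability.

**Part (a).** In both cases, the number $M$ of background spikes with odds above $a$ is $o_P(v)$. Given $R$ and $\Gamma(B)$, their contributions to $X$, $\hat X$ and $H$ are nonnegative with means at most $M$. These contributions are therefore $o_P(v)$, where probability now includes the auxiliary variables. In particular, $(\hat\theta_{syn}-\theta_{syn})/v=-Q+o_P(1)$.

Let $b=w_{\max}$ in the first case and $b=\beta(T)$ in the second. We have $b=o_P(v)$. In the second case this follows from

$$\beta(T)\le\max\big\{a,\ |\{t\in T:w(t)>a\}|/L\big\}.$$

Hence $G^{(b)}$ and $Lb$ are $o_P(v)$. In the first case $H_b=H$. In the second, $0\le H-H_b\le H-H_{\beta(B)}$, and the last variable has conditional mean at most $L\beta(B)=o_P(v)$. So $H$ and $H_b+G^{(b)}$ both equal $H_a+o_P(v)$. By Markov's inequality, for each $\eta>0$ the $\mathbb P^*$-probability that either remainder exceeds $\eta v$ in absolute value tends to zero in probability.

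Apply (5) to $H_a$. Uniformly for $\lambda=O(1/v)$,

$$\psi''(\lambda)=(1+O(a/v))\,{\sum}'\xi_iw_i(1+w_i).$$

By (8), the $\mathbb P^*$-moment generating function of $(H_a-\sum'\xi_iw_i)/v$ converges in probability to that of a standard normal variable. Consequently, the $\mathbb P^*$-distribution functions of $(H-\hat X)/v$ and $(H_b+G^{(b)}-\hat X)/v$ converge in probability to $\Phi$. This gives $\ell=\hat X-zv+o_P(v)$ and $u_b=\hat X+zv+o_P(v)$, as required.

**Part (b).** For each fixed $h>0$, we construct a law $\mathbb P_h\in\mathcal M$ with an auxiliary train $B^0$ and two properties. First, the law of $(R,B^0,T)$ has density

$$\Lambda_h={\prod}'(1-\varsigma hV_i/v)$$

with respect to that of $(R,B,T)$ under $\mathbb P$. Second, under $\mathbb P_h$,

$$\theta_{syn}=|T|-|B^0|+\varsigma hv+o_P(v). \tag{9}$$

The sign $\varsigma$ is $+1$ for $\mathcal M_\pm$ and $\mathcal M_+$, and $-1$ for $\mathcal M_-$. We may assume $ha/v<1$.

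For $\varsigma=+1$, use the relabeling construction with $\epsilon_i=hw_i/v$ if $w_i\le a$, and $\epsilon_i=0$ otherwise. Then (4) equals $\Lambda_h$. The number $F$ of flags has conditional mean $(h/v)\sum'w_i$ and no larger conditional variance, which proves (9).

For $\varsigma=-1$, draw $R$ as under $\mathbb P$. In each coarse interval with odds $w\le a$, multiply the Poisson mean of the background by $1+hw/v$. In such an interval, flag each background spike in $S$ independently with probability

$$1-\frac{1-h/v}{1+hw/v}.$$

Let $B^0$ be the unflagged spikes, and draw $T$ from its conditional law under $\mathbb P$ given $R$ and background $B^0$. The flagged spikes remain in $B$ and are suppressed, so this law lies in $\mathcal M_-$.

In a modified interval, $B^0$ is Poisson with the original intensity multiplied by $1+hw/v$ off $S$ and by $1-h/v$ on $S$. Its total mean is unchanged because $(1-q)w=q$. The density is therefore $\Lambda_h$.

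Given $R$, the number of flags is Poisson with mean $hD/v$, where $D=\mathbb E[\sum'w_i\mid R]$ is computed under $\mathbb P$. Under $\mathbb P$, the conditional variance of $\sum'w_i$ is at most $aD$. Hence $(\sum'w_i)^{1/2}-D^{1/2}=O_P(\sqrt a)$, and (2) gives $D/v^2\to1$ in probability. This proves (9) again.

In both cases, (8) gives $\log\Lambda_h=-\varsigma hQ-h^2/2+o_P(1)$ under $\mathbb P$. The nonnegative variables $\Lambda_h$ and their limit in distribution all have mean one. They are therefore uniformly integrable, and events in $(R,B^0,T)$ of vanishing $\mathbb P$-probability have vanishing $\mathbb P_h$-probability.

Suppose that $\mathbb P(\operatorname{len}(\mathcal C')>2yv)\to0$ along a subsequence. Choose $y'\in(y,z)$ and an integer $J$, and put $h_j=2y'j$ for $1\le j\le J$. Let $A_j$ be the event that $\operatorname{len}(\mathcal C')\le2yv$ and that $\mathcal C'$ contains a point within $(y'-y)v/2$ of $|T|-|B^0|+\varsigma h_jv$.

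These events are disjoint. By validity, (9) and the preceding contiguity statement, $\liminf\mathbb P_{h_j}(A_j)\ge1-\alpha$ along the subsequence. With $\phi$ the standard normal density, uniform integrability gives

$$\sum_{j=1}^J\mathbb P_{h_j}(A_j)\le\mathbb E\max_j\Lambda_{h_j}\longrightarrow\int\max_j\phi(x+h_j)\,dx=1+(J-1)\big(2\Phi(y')-1\big).$$

Dividing by $J$ and letting $J\to\infty$ yields $1-\alpha\le2\Phi(y')-1$. This contradicts $y'<z$. $\blacksquare$

### 5.5 Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3.* Let $m^\pm(x)$ be the mean of $W_x^\pm$. Its variance is at most $|T|/4$, so Chebyshev's inequality gives

$$c_x^-\le m^-(x)+\sqrt{|T|},\qquad c_x^+\ge m^+(x)-\sqrt{|T|}.$$

Replace $r$ spikes of $B\cap S$ having $q\ge q_2$ by $r$ spikes of $T\setminus B$ having $q\le q_1$. This exchange and the opposite one show that

$$m^-(X)\le\sum_{t\in B}q(t)-r(q_2-q_1),\qquad m^+(X)\ge\sum_{t\in B}q(t)+r(q_2-q_1).$$

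Let $|x-X|\le d$. Since $d\le r$ and $X,\theta_{syn}\ge2r$, we have $0\le x\le N_S(T)$. The increments of $m^\pm(x)-x$ lie in $[-1,0]$. Therefore $m^-(x)+\sqrt{|T|}\le x\le m^+(x)-\sqrt{|T|}$, and $N_S(T)-x\in\mathcal C_{\rm old}$. $\blacksquare$

*Proof of Theorem 4.* We first show that

$$\mathbb P(y<w(0)<\infty)\asymp1/y\qquad(y\ge1). \tag{10}$$

It suffices to prove $\mathbb P(0<1-q(0)\le x)\asymp x$ for small $x$. The starting points of the windows form a Poisson process, of rate $\rho$ say.

On this event, some uncovered component of $\gamma_0$ has length in $(0,x\Delta]$. Then a window starts in $[0,x\Delta]$, or one ends in $[\Delta-x\Delta,\Delta]$, or one ends in $\gamma_0$ and another starts at most $x\Delta$ later. Counting expected occurrences bounds the probability by $(2\rho\Delta+\rho^2\Delta^2)x$.

Conversely, let $x\Delta\le\delta/2$. Require that no window starts in $[-\delta,0]$, that some window starts in $(0,x\Delta]$, and that some window starts in each of $(j\delta/2,(j+1)\delta/2]$ for $1\le j\le2\Delta/\delta$. These events are independent, and their intersection has probability at least a constant times $x$. On it, the uncovered part of $\gamma_0$ is an initial segment with length in $(0,x\Delta]$. This proves (10).

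Integrating the tail gives, as $a\to\infty$,

$$\mathbb E[w(0);w(0)\le a]\asymp\log a,\qquad \mathbb E[w(0)^2;w(0)\le a]=O(a).$$

Take $a=\sqrt K$. Then $v_K^2\asymp K\log K$ and $a/v_K\to0$. Since $\delta<\Delta$, the odds of successive intervals form a 1-dependent sequence. The sum in (2) thus has mean $v_K^2$ and variance $O(Ka)=o(v_K^4)$, so (2) holds.

For (a), (10) shows that the expected number of analyzed target spikes with odds above $a$ is $O(K/a)=o(v_K)$. Theorem 3 gives the length of $\mathcal C_+$ and its optimality.

Next take $q_1=1/3$ and $q_2=2/3$. The event $0<q(0)\le q_1$ has positive probability, since it occurs when a single window barely overlaps $\gamma_0$. So does the event $q_2\le q(0)<1$, by (10). Each of the four counts in Proposition 3 is then a sum of $K$ stationary, finitely dependent terms with positive mean. This remains true under deletion, because a point of $I$ survives whenever no background spike lies within distance $\delta$ of it.

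By the law of large numbers, Proposition 3 applies with $r$ proportional to $K$, with probability tending to one. The two subtracted terms in $d$ are $O_P(\sqrt K)$. This completes (a).

For (b), the odds of the even-numbered intervals are independent. By (10), for some $c_1>0$ and whenever $\eta K\ge1$,

$$\mathbb P(w_{\max}\le\eta K)\le\Big(1-\frac{c_1}{\eta K}\Big)^{K/2}\le e^{-c_1/(2\eta)}.$$

Choose $\eta$ so that this is at most $1/4$. Condition on $R$ and $\Gamma(B)$, and apply Proposition 2(ii) on the event $w_{\max}>\eta K$. With probability at least $\frac34\cdot\frac13=\frac14$, the interval has length at least $\lfloor L\eta K/12\rfloor$. $\blacksquare$

## References

1. Z. Saccomano, S. McKenzie, H. G. Rotstein and A. Amarasingham. A causal inference approach of monosynapses from spike trains. arXiv:2405.02786, 2024.
2. D. F. English et al. Pyramidal cell-interneuron circuit architecture and dynamics in hippocampal networks. *Neuron* 96, 2017.
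3. A. Amarasingham, M. T. Harrison, N. G. Hatsopoulos and S. Geman. Conditional modeling and the jitter method of spike resampling. *Journal of Neurophysiology* 107, 2012.
4. J. Platkiewicz, Z. Saccomano, S. McKenzie, D. English and A. Amarasingham. Monosynaptic inference via finely-timed spikes. *Journal of Computational Neuroscience* 49, 2021.
5. P. R. Rosenbaum. Attributing effects to treatment in matched observational studies. *Journal of the American Statistical Association* 97, 2002.
6. B. B. Hansen and J. Bowers. Attributing effects to a cluster-randomized get-out-the-vote campaign. *Journal of the American Statistical Association* 104, 2009.
7. D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 1952.
8. M. P. Fay and E. J. Feuer. Confidence intervals for directly standardized rates: a method based on the gamma distribution. *Statistics in Medicine* 16, 1997.
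9. Y. Nonomiya. The Fay–Feuer gamma interval for weighted sums of Poisson counts is not always conservative. arXiv:2612.07978, 2026.
10. S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2010.
11. X. Ma and J. Wang. Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 2020.
12. T. T. Cai, M. G. Low and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41, 2013.
13. N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.
14. N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics* 14, 2005.
15. J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
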